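# The Price of a Weak Signal in Nonlinear-Gain Distributed Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a smooth Polyak–Łojasiewicz (PL) objective in dimension $p$ from function values divided by an unknown factor $s\in[1,S]$. As in the ZOOM-PB method of Zhang et al., each agent stores only its iterate and passes its coordinate estimate through a nonlinear gain. We determine the best error attainable after $T$ rounds by prescheduled componentwise gains that are odd, sign-preserving, and bounded by a fixed saturation level. Suppose that the mixing matrix is fixed, the noise bound is positive, and the smoothness constant is at least ten times the PL constant. Then the minimax last-iterate error has order $p\log(2S)/(nT)$ once $T/\log(2S)$ is large. The lower bound covers discontinuous, nonmonotone, and agent-dependent gains, and a clipped gain with a moving threshold matches it. ZOOM-PB with bounded stepsizes needs $\Omega(S)$ rounds to reach a sufficiently small fixed error.

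## I. Introduction

In networked black-box control, agents use function values alone to solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)].\tag{1}
$$

The strength of these values may be unknown, as when a swarm searches for a source of unknown intensity. We therefore let agent $i$ observe only $F_i/s$, with $s\in[1,S]$ unknown, while accuracy is measured on $f$.

Zhang, Liu, Zhang, and Xie [1] address weak signals with ZOOM-PB. This zeroth-order (ZO) method applies an anchored version of the powerball map [2],

$$
\phi_k(g)=\eta_k\big[(1-\beta_k)g+\beta_k\tau^{1-\gamma}\operatorname{sgn}(g)|g|^\gamma\big],\tag{2}
$$

to every estimated gradient component. For known scaling, they prove a PL error term of order $p/(nT)$. They also vary $s$ under one fixed tuning in a noise-free experiment. At the last doubling of $s$, the query count of ZOOM-PB rises from 148 to 216, whereas that of the linear gain doubles. Their theory does not quantify this effect.

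We ask how insensitive to $s$ such a method can be if (2) is replaced by the best possible gain. Speed alone is no obstacle, since $\operatorname{sgn}(g)$ does not depend on $s$. The obstacle, noted in [1], is that a nonlinear map applied before averaging can bias the update.

Put $J=\log_2(2S)$. Under the restrictions in the abstract, we obtain three results.

1. Every odd, sign-preserving gain schedule with a fixed saturation level has worst-case error $\Omega(pJ/(nT))$ when $T/J$ is large. Any saturation level is allowed, and the hard objectives are identical quadratics with i.i.d. bounded noise.
2. An explicit gain attains this order for heterogeneous, nonconvex PL problems, with the state, queries, and messages of ZOOM-PB.
3. Two examples delimit the result. With bounded stepsizes, (2) needs $\Omega(S)$ rounds for every choice of $\beta_k$. If the saturation level may grow with $S$ and $T$, the factor $J$ disappears on the hard family over a complete graph with all coordinates sampled.

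The lower bound uses a *decoy*, a rare and faint sample function with a displaced minimizer. A memoryless gain cannot distinguish it from a weak true signal. An accurate schedule must therefore finish most of its work on weak signals before its final work on strong ones. Each of $\Omega(J)$ signal levels then needs its own block of rounds.

The matching gain follows this order. Let $\operatorname{clip}_B$ be the projection onto $[-B,B]$, let $\nu$ be the PL constant, and set $N=T/J$ and $A=16/\nu$. Define

$$
\phi_k(g)=\operatorname{clip}_B(\eta_kg),\qquad \eta_k=\frac{AS}{N[(1+1/N)^{k+1}-1]}.\tag{3}
$$

Its threshold $B/\eta_k$ moves from weak inputs to strong ones.

**Proposition 1.** *Let $N\ge1$, $s\in[1,S]$, and $a_k=\eta_k/s$. Then $a_0\ge A$, $a_T\le A/N$, and*

$$
1<\frac{a_k}{a_{k+1}}\le1+\frac1N+\min\Big\{\frac{a_k}{A},\frac1{k+1}\Big\}.
$$

*Proof.* We have $a_0=AS/s$ and $a_k/a_{k+1}=1+1/N+a_k/a_0$. Bernoulli's inequality gives $a_k/a_0\le1/(k+1)$. Finally, $(1+1/N)^T\ge2^J=2S$. ∎

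**Table I. Dependence on signal strength in one-state ZO methods.**

| Gain | Setting | Guarantee or limitation |
|---|---|---|
| ZOOM-PB [1] | Known $s$ | $\mathcal O(p/(nT))$ after a transient |
| ZOOM-PB (Proposition 2) | Bounded stepsizes | $\Omega(S)$ rounds for small fixed error |
| Any admissible gain (Theorem 1) | Unknown $s$, large $T/J$ | $\Omega(pJ/(nT))$ |
| Gain (3) (Theorem 2) | Unknown $s$, large $T/J$ | $\mathcal O(pJ/(nT))$ |
| No fixed saturation (Proposition 3) | Hard family, complete graph, all coordinates | $\mathcal O(p/(nT))$ |

### A. Relation to Existing Methods

Distributed ZO methods attain the PL order $p/(nT)$ when the scaling is known [1], [3]. For a linear gain, unknown $s$ is a misspecified stepsize. In centralized problems, misspecification can cause exponential transients [4]. The bound of [5] for exponential stepsizes has a noise term quadratic in the misspecification factor, and annealing gives a fractional power of that factor for convex objectives [6].

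The closest precedent for our upper bound is the step-decay analysis of Ge et al. [7]. It loses a logarithm of the condition number for least squares when a stable stepsize is known. Gain (3) combines exponential decay [7], [8] with the stabilizing effect of clipping [9], and its stability proof uses Hajek's exponential drift method [10]. Linear speedup for clipped decentralized SGD is proved in [11]. We do not claim these ingredients as new.

On the negative side, clipping at a fixed threshold is biased [12], and non-affine aggregation can destroy monotonicity [13]. To our knowledge, earlier lower bounds do not cover arbitrary time-varying nonlinearities, whose biases might cancel across rounds. Our bound also differs from the information-theoretic price of adaptivity [14], because it comes from the form of the recursion. Methods that keep a buffer, such as normalized momentum [15], lie outside it.

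## II. Problem Setup and Algorithm

The graph is undirected and connected, with Laplacian $L$. Fix $0<\alpha<2/\lambda_n(L)$ and define

$$
W=I-\alpha L,\quad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,\quad \rho=\|W\Pi\|_2<1,\quad \Gamma=1+\sum_{k\ge0}\|W^k\Pi\|_\infty .
$$

Here $\|\cdot\|_\infty$ is the maximum absolute row sum. On the complete graph with $\alpha=1/n$, we have $\Gamma\le3$. We use the assumptions of [1] with a common starting point.

**Assumption 1.** Almost every sample function $F_i(\cdot,\xi_i)$ is $L_f$-smooth.

**Assumption 2.** Each coordinate of $\nabla F_i(x,\xi_i)$ has variance at most $\zeta^2$, and $\|\nabla f_i(x)-\nabla f(x)\|\le\varsigma$. The samples $\xi_{i,k}$ are copies of $\xi_i$. The sets $\mathcal S_{i,k}$ are uniform subsets of $n_c$ coordinates, with $q=n_c/p\ge1/\kappa_c$. All samples and sets are independent.

**Assumption 3.** The minimum $f^*$ is attained, and $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$. All agents start at a point $x_0$ with $f(x_0)-f^*\le\Delta$.

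The two-sided coordinate estimator of [1], applied to $F_i/s$, is

$$
g^e_{i,k}=\frac1{qs}\sum_{\ell\in\mathcal S_{i,k}}z_{i,k,\ell}\,e_\ell,\qquad
z_{i,k,\ell}=\frac{F_i(x_{i,k}+\delta_{i,k}e_\ell,\xi_{i,k})-F_i(x_{i,k}-\delta_{i,k}e_\ell,\xi_{i,k})}{2\delta_{i,k}}.\tag{4}
$$

> **Algorithm 1: One-state nonlinear-gain method**
>
> **Input:** gains $\phi_{i,k}:\mathbb R\to\mathbb R$ and radii $\delta_{i,k}\in(0,1]$.
>
> For $k=0,\dots,T-1$, each agent $i$:
> 1. exchanges $x_{i,k}$ with its neighbors;
> 2. forms (4) and computes $u_{i,k}=\phi_{i,k}(g^e_{i,k})$ componentwise;
> 3. sets $x_{i,k+1}=\sum_jW_{ij}x_{j,k}-u_{i,k}$.

Each round costs an agent $2n_c$ function values and one broadcast vector.

Fix a saturation level $B\in(0,\infty)$. A schedule is *admissible* if every $\phi_{i,k}$ is an odd Borel function with $0\le\phi_{i,k}(g)\le B$ for $g\ge0$. Gains and radii are chosen in advance. They may depend on $S,T,p,W$, and all constants in the assumptions. With bars denoting averages over agents, the minimax error is

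$$
\mathcal R(S,T)=\inf_{\text{admissible schedules}}\ \sup_{s\in[1,S]}\ \sup_{\text{instances}}\ \mathbb E[f(\bar x_T)-f^*].
$$

## III. Convergence Results

We first construct the hard family. Assume $L_f\ge10\nu$ and $\zeta,\Delta>0$, and fix $r_0\ge\max\{1,4B\Gamma\}$. For the lower bounds, measure lengths in units of $r_0$ and function values in units of $\nu r_0^2$. In these units $\nu=1$, $B\Gamma\le1/4$, and $\delta_{i,k}\le1$. Put $\theta=\min\{1/100,\zeta^2/520\}$, with $\zeta$ also in the new units.

Let $h$ have density $1/(2\sqrt h)$ on $(0,1)$. Independently, let $\omega$ have density $\varrho(w)=(4-|w|)_+/16$. Set

$$
H(y)=9h\operatorname{clip}_1(y-\omega),\qquad M(y)=\mathbb E H(y).
$$

For $t\in[0,1]$, define a random function by $F^t(0)=0$ and

$$
(F^t)'(y)=y-\operatorname{clip}_7(y)+
\begin{cases}
H(y)&\text{with probability }\theta,\\
tH(y+1)&\text{with probability }\theta,\\
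\dfrac{\operatorname{clip}_7(y)-\theta M(y)-\theta tM(y+1)}{1-2\theta}+\theta\omega&\text{otherwise.}
\end{cases}\tag{5}
$$

The case is drawn independently of $(h,\omega)$. The second case is the decoy.

The derivative (5) is 10-Lipschitz and has mean $y$. It differs from $y$ by at most $16$, and by at most $25\theta$ in the third case. Its variance is therefore at most $520\theta\le\zeta^2$.

In instance $\mathcal I_t$, every $F_i$ is a sum over coordinates of independent copies of $F^t$. Thus $f_i(x)=\|x\|^2/2$ for all $i$ and $t$. The coordinates evolve separately and have the same law, so we follow one of them. Its values and steps across the agents are vectors $y_k,u_k\in\mathbb R^n$, which satisfy

$$
\bar y_{k+1}=\bar y_k-\bar u_k,\qquad \Pi y_{k+1}=W\Pi y_k-\Pi u_k.\tag{6}
$$

For $0<\varepsilon\le1$, call a schedule *$\varepsilon$-accurate on $(\mathcal I_t,s)$* if $y_0=2\varepsilon\mathbf 1$ gives $\mathbb E\bar y_T^2\le\varepsilon^2$. Measure its response at attenuation $s$ by

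$$
\lambda_k(s)=\frac1n\sum_i\mathbb E\,\phi_{i,k}\Big(\frac{9h}{qs}\Big),\qquad \Lambda_j(s)=\sum_{k=j}^{T-1}\lambda_k(s).\tag{7}
$$

In the next two lemmas and Appendices A–C, unstarred constants depend only on $\theta$ and $\kappa_c$. Starred constants may also depend on $W$, and hence on $n$. None depends on $p,s,S,T$, or the admissible schedule.

**Lemma 1.** *There are $c_0\in(0,1/16]$, $C_0$, and $\varepsilon_*>0$ with the following property. Suppose that a schedule is $\varepsilon$-accurate on $(\mathcal I_0,s)$, where $\varepsilon\le\varepsilon_*$. Then there is a largest index $j(s)$ with $\Lambda_{j(s)}(s)\ge c_0$, and*

$$
\Lambda_{j(s)}(s)\le2c_0,\qquad \sum_{k\ge j(s)}\lambda_k(s)^2\le C_0n\varepsilon^2.\tag{8}
$$

**Lemma 2.** *There is $C_2\ge1$ such that every $t\in(0,1]$ has a threshold $\varepsilon_*(t)\in(0,\varepsilon_*]$ with the following property. If $\varepsilon\le\varepsilon_*(t)$ and a schedule is $\varepsilon$-accurate on both $(\mathcal I_0,s)$ and $(\mathcal I_t,s)$, then*

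$$
\Lambda_{j(s)}(s/t)\le C_2t.\tag{9}
$$

Appendices B and C prove these lemmas. The first says that each signal level needs a long terminal window. The second says that, during this window, the response to a signal $1/t$ times weaker is at most proportional to $t$.

**Theorem 1.** *Consider Assumptions 1–3 with $L_f\ge10\nu$ and $\zeta,\Delta>0$. For every saturation level $B$ and all $S,T\ge1$,*

$$
\mathcal R(S,T)\ge\min\Big\{c_*,\ c\,\frac{pJ}{nT}\Big\}.\tag{10}
$$

*The constant $c>0$ depends only on $\nu,\zeta,\kappa_c$, and an upper bound on $B\Gamma$. The constant $c_*>0$ also depends on $W$ and $\Delta$.*

*Proof.* Set $t=c_0/(2C_2)$ and $c_*=\min\{\Delta/4,\ \nu r_0^2\varepsilon_*(t)^2/2\}$, in the original units. Define $\varepsilon$ by equating $p\nu r_0^2\varepsilon^2/2$ with the right side of (10). Then $\varepsilon\le\varepsilon_*(t)$, and the start $y_0=2\varepsilon\mathbf 1$ has objective gap at most $\Delta$.

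If (10) fails, some schedule is $\varepsilon$-accurate on $(\mathcal I_0,s)$ and $(\mathcal I_t,s)$ for all $s\in[1,S]$. Consider the levels $s_m=t^{-m}\le S$, $m\ge0$. Put $j_m=j(s_m)$ and $j_{-1}=T$.

By (9), $\Lambda_{j_{m-1}}(s_m)\le c_0/2$. This also holds for $m=0$, where the sum is empty. Since $\Lambda_{j_m}(s_m)\ge c_0$, we obtain

$$
j_m<j_{m-1},\qquad \sum_{k=j_m}^{j_{m-1}-1}\lambda_k(s_m)\ge\frac{c_0}2 .
$$

Cauchy–Schwarz and (8) give $j_{m-1}-j_m\ge c_0^2/(4C_0n\varepsilon^2)$. These blocks are disjoint, and there are at least $J/\log_2(2/t)$ of them. Hence

$$
\varepsilon^2\ge\frac{c_0^2}{4C_0\log_2(2/t)}\cdot\frac{J}{nT}.
$$

For sufficiently small $c$, this contradicts the definition of $\varepsilon$. ∎

**Theorem 2.** *Under Assumptions 1–3, run Algorithm 1 with gain (3) and $\delta_{i,k}=1/T$. For every $s\in[1,S]$,*

$$
\mathbb E[f(\bar x_T)-f^*]\le C\,\frac{pJ}{nT}+K\,\frac{J^2}{T^2}.\tag{11}
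$$

*The constant $C$ depends only on $L_f,\nu,\zeta,\varsigma,\kappa_c$. The constant $K$ also depends on $p,B,\rho,\Delta$.*

*Proof.* Let $\Delta_k=\mathbb E[f(\bar x_k)-f^*]$. Appendix D shows that $\Delta_k\le K$ for all $k$. This proves (11) when $N<2/(1-\rho)$.

Otherwise put $\hat a_k=\max\{a_k,A/N\}$. Appendix D gives a constant $\bar a\le A$ such that $a_k\le\bar a$ implies

$$
\Delta_{k+1}\le\Big(1-\frac{\nu a_k}2\Big)\Delta_k+a_k\Big(\frac{Cp\hat a_k}{n}+K\hat a_k^2\Big).\tag{12}
$$

Define $R_k=(4/\nu)(Cp\hat a_k/n+K'\hat a_k^2)$. Choose $K'\ge K$ so large that the uniform bound on $\Delta_k$ gives $\Delta_k\le R_k$ whenever $a_k\ge\bar a/3$.

We prove $\Delta_k\le R_k$ by induction. By Proposition 1, the choice of $K'$ covers $k=0$ and every step with $a_k>\bar a$. For any other step, (12) gives $\Delta_{k+1}\le(1-\nu a_k/4)R_k$. If $a_k\le A/N$, then $R_{k+1}=R_k$. If $a_k>A/N$, Proposition 1 gives

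$$
R_{k+1}\ge(1+2a_k/A)^{-2}R_k\ge(1-\nu a_k/4)R_k.
$$

This completes the induction. Since $\hat a_T=A/N$, (11) follows. ∎

**Remark 1.** Under the conditions of Theorem 1, there is a $T_0$ independent of $S$ such that

$$
c\,\frac{pJ}{nT}\le\mathcal R(S,T)\le(C+1)\frac{pJ}{nT}\qquad\text{for all }T\ge T_0J.
$$

The two leading constants are uniform over network families with bounded $B\Gamma$. The threshold $T_0$ depends on the dimension and the network, and we have not optimized it. Theorem 1 also gives $\liminf_{S\to\infty}\mathcal R(S,T)\ge c_*$ for every $T$. Thus no admissible schedule, however long, has error uniformly below $c_*/2$ over all signal strengths.

## IV. Analytical Examples

### A. The Anchored Powerball Gain

The powerball response decays only as $s^{-\gamma}$, which suggests that about $S^\gamma$ rounds might suffice. With bounded stepsizes, this fails in the worst case.

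**Proposition 2.** *Under the conditions of Theorem 1, fix $\gamma\in[1/2,1)$ and $\tau>0$. There is $c_*>0$, independent of $p,S,T$, with the following property. If Algorithm 1 uses the unclipped gain (2) with*

$$
\beta_k\in[0,1],\qquad 0\le\eta_k\le c_*\min\{S^\gamma,S/T\},
$$

*then some instance with $s=S$ has $\mathbb E[f(\bar x_T)-f^*]\ge c_*$.*

*Proof.* Take $B=1/(4\Gamma)$ and $r_0=1$, and clip (2) at $B$. By Appendix A, the gain inputs on $(\mathcal I_t,S)$ are $\mathcal O(1/S)$. So are the inputs defining $\lambda_k(S/t)$. The corresponding outputs are $\mathcal O(c_*)$, so clipping is inactive for small $c_*$. Consequently,

$$
\lambda_k(S/t)=t\lambda_k'+t^\gamma\lambda_k'',\qquad \lambda_k',\lambda_k''\ge0,\qquad \sum_k\lambda_k'=\mathcal O(c_*).
$$

Fix $t$ with $c_0t^\gamma/2>C_2t$, and define $\varepsilon$ by $p\nu\varepsilon^2/2=c_*$. Take $c_*$ so small that $\varepsilon\le\varepsilon_*(t)$, $4c_*\le\Delta$, and $\sum_k\lambda_k'\le c_0/2$.

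Suppose that the error is below $c_*$ on both $\mathcal I_0$ and $\mathcal I_t$. Lemma 1 gives $\sum_{k\ge j(S)}\lambda_k''\ge c_0/2$. Then $\Lambda_{j(S)}(S/t)>C_2t$, contradicting Lemma 2. ∎

Stepsizes bounded independently of $S$ therefore require $\Omega(S)$ rounds as $S\to\infty$. This is consistent with [1], whose weak-signal experiment has no sampling noise and is not presented as a worst-case guarantee.

### B. Gains Without a Fixed Saturation Level

With very large steps, an agent can record one reading in its position and recover it from the next.

**Proposition 3.** *Let $W=\mathbf 1\mathbf 1^\top/n$, $n_c=p$, and $T\ge3$. Consider the instances with $f_i(x)=\frac\nu2\|x-x^*\|^2$ whose gradient noise is bounded in each coordinate by a known constant. These include all $\mathcal I_t$. Some schedule of odd, sign-preserving gains, with no saturation constraint, has error $\mathcal O(p/(nT))$ for all $s\in[1,S]$. The implied constant does not depend on $S$.*

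*Proof.* Scale so that $\nu=1$, and let $Z\ge1$ bound both the coordinate noise and $\|x_0-x^*\|_\infty$. Put $\epsilon=1/(SnT)$ and $R=18Z^2SnT$. The intervals $I_j=[R^{j+1}/(2S),2R^{j+1}]$, $j\ge0$, are disjoint and lie above $3Z$.

Cycle $r=1,\dots,\lfloor T/3\rfloor$ uses the three gains

$$
\begin{aligned}
\phi^{(1)}(g)&=\operatorname{sgn}(g)R^{\lfloor|g|/\epsilon\rfloor+1},\\
\phi^{(2)}(g)&=\operatorname{sgn}(g)\sum_{j\ge0}\mathbf 1\{|g|\in I_j\}\,R^{j+1}\Big(1-\frac{j\epsilon}{r|g|}\Big)_+,\\
\phi^{(3)}(g)&=0.
\end{aligned}
$$

Any remaining rounds use the zero gain.

Suppose that a cycle starts at consensus, with coordinate error $|E_{r-1}|\le2Z$. An agent reads $g=z/s$, where $z$ is $E_{r-1}$ plus centered noise bounded by $Z$. If $g=0$, both of its first two steps vanish. Otherwise let $j=\lfloor|g|/\epsilon\rfloor$. Its second reading $g'$ has the opposite sign, and $\big|s|g'|-R^{j+1}\big|\le3Z$. Thus $|g'|\in I_j$, and the two steps sum to

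$$
\frac{\operatorname{sgn}(g)\,j\epsilon\,R^{j+1}}{r|g'|}=\frac{z+e}{r},\qquad |e|\le S\epsilon+\frac{18Z^2}{R}\le\frac2{nT}.
$$

Mixing preserves the average, and the third round restores consensus. Hence $-E_r$ is within $2/(nT)$ of the average of $nr$ martingale differences, each bounded by $Z$ and with variance at most $\zeta^2$. It follows that $|E_r|\le2Z$ and $\mathbb EE_r^2\le2\zeta^2/(nr)+8/(nT)^2$. ∎

## V. Conclusion

For odd, sign-preserving gains with a fixed saturation level, unknown signal strength multiplies the PL error $p/(nT)$ by $\Theta(\log(2S))$, under the conditions of Remark 1. Moving the clipping threshold attains this order. Changing the powerball weight at bounded stepsizes does not. The lower bound leaves open ratios $L_f/\nu<10$, time-varying mixing, and gains that couple coordinates or are not odd and sign-preserving.

## Appendix A: One-Round Estimates

Let $\sigma(z)$ be the average of $\operatorname{clip}_1$ over $[z-\delta,z+\delta]$, where $\delta\le1$ is the probing radius. This function is odd, concave on $[0,\infty)$, and equal to $1$ on $[2,\infty)$. Thus $\min\{z/2,1\}\le\sigma(z)\le1$ for $z\ge0$.

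At a position $|y|\le6$, the three cases of (5) give the central differences

$$
9h\sigma(y-\omega),\qquad 9th\sigma(y+1-\omega),\qquad P_0(y)-tP_1(y)+\theta\omega.\tag{13}
$$

Here $P_0$ is odd, nondecreasing, and 2-Lipschitz, with $|P_0(y)-y|\le1/4$ and $|P_1(y)|\le1/4$. All three differences have magnitude at most $9$. When $5\le|y|\le6$, none has the sign opposite to $y$.

By (6), $\|\Pi y_k\|_\infty\le B\Gamma\le1/4$, and every step has magnitude at most $1/4$. The average therefore cannot move outward when $21/4\le|\bar y_k|\le11/2$. Induction gives

$$
|\bar y_k|\le11/2,\qquad \|y_k\|_\infty\le6\qquad\text{for all }k.
$$

Fix an agent and a round, and put $\psi(z)=\phi_{i,k}(z/(qs))$. Write $\lambda=\mathbb E\psi(9h)$, $\mu=\mathbb E\psi(9th)$, and $v=\mathbb E\psi(9h)^2$.

**Lemma 3.** *There are constants $0<c_1\le1\le C_1$ such that the step $u$ at position $|y|\le6$ satisfies $|\mathbb Eu-b(y)-d(y)|\le C_1t\lambda$, where:*

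- *(a) $b$ is odd and $C_1\lambda$-Lipschitz, and $b(y)\ge c_1\lambda y$ for $y\ge0$.*
- *(b) $d$ is $C_1\mu$-Lipschitz, $|d|\le C_1\mu$, and $d(y)\ge c_1\mu$ for $y\ge-1/2$.*
- *(c) If $t=0$, then $c_1v\le\operatorname{Var}u\le\mathbb Eu^2\le C_1v$.*
- *(d) If $t>0$, then $\mu\le\lambda/\sqrt t$ and $\mathbb Eu^2\le C_1v/\sqrt t$.*

*Proof.* With probability $q$, the step is $\psi$ applied to (13). Otherwise it is zero. For every nonnegative Borel function $\Phi$, a change of variables gives

$$
\mathbb E\Phi(rh)\le r^{-1/2}\,\mathbb E\Phi(h),\qquad 0<r\le1.\tag{14}
$$

*First case of (13).* The function $\Psi(z)=\mathbb E\psi(9h\sigma(z))$ is odd, nonnegative on $[0,\infty)$, and equal to $\lambda$ on $[2,\infty)$. By (14), $|\Psi(z)|\le\lambda\max\{1,\sqrt{2/|z|}\}$. This bound is locally integrable and $\varrho$ is Lipschitz, so $\Psi*\varrho$ is $C\lambda$-Lipschitz on $[-7,7]$. For $0\le y\le7$,

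$$
(\Psi*\varrho)(y)=\int_0^\infty\Psi(z)[\varrho(z-y)-\varrho(z+y)]\,dz\ge\lambda\,\mathbb P(|\omega-2|\le y)\ge c\lambda y.\tag{15}
$$

The first inequality keeps only $z\ge2$ in a nonnegative integrand. This case contributes $q\theta(\Psi*\varrho)(y)$ to $\mathbb Eu$.

*Second case.* Let $d(y)$ be its contribution. The same argument, with $\psi(t\,\cdot)$ and $y+1$, proves (b).

*Third case.* The function $a\mapsto\mathbb E\psi(a+\theta\omega)$ is odd. It is nonnegative for $a\ge0$, by the integral formula in (15). The density of $9h$ is at least $1/18$ on $(0,9)$, so $\int_0^9\psi\le18\lambda$. The function is therefore $C\lambda$-Lipschitz on $[-8,8]$, and deleting $tP_1(y)$ changes $\mathbb Eu$ by at most $Ct\lambda$. Let $b$ be the sum of the first contribution and the third contribution at $t=0$. This proves the estimate of $\mathbb Eu$ and (a).

Applying (14) and the density bound to $\psi^2$ gives the upper bounds on $\mathbb Eu^2$. Equation (14) also gives $\mu\le\lambda/\sqrt t$. The first case yields

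$$
\mathbb Eu^2\ge q\theta\,\mathbb P(|y-\omega|\ge2)\,v\ge q\theta v/4.
$$

When $t=0$, the step vanishes with probability at least $\theta$, so $\operatorname{Var}u\ge\theta\,\mathbb Eu^2$. ∎

Below, $\lambda_k,\mu_k,v_k,b_k,d_k$ denote the averages of these objects over agents in round $k$. Thus $\lambda_k=\lambda_k(s)$, $\mu_k=\lambda_k(s/t)$ for $t>0$, and $\lambda_k^2\le v_k\le1/16$. We write $\Lambda_j=\Lambda_j(s)$, and $\mathbb E_k$ conditions on the history before round $k$.

## Appendix B: Proof of Lemma 1

Consider the run on $(\mathcal I_0,s)$. Put $V_k=\mathbb E\bar y_k^2$ and $D_k=\mathbb E\|\Pi y_k\|^2\le n$. By (6) and convexity,

$$
D_{k+1}\le\rho D_k+\frac{\mathbb E\|u_k\|^2}{1-\rho}\le\rho D_k+C_*v_k.\tag{16}
$$

By Lemma 3, $\mathbb E_k\bar u_k$ is a $C_1\lambda_k$-Lipschitz function of $y_k$, and its magnitude is at most $C_1\lambda_k(|\bar y_k|+\|\Pi y_k\|)$. Independence across agents makes the conditional variance of $\bar u_k$ at least $c_1v_k/n$. Hence $V_{k+1}\ge c_1v_k/n$ and

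$$
V_{k+1}\ge(1-2C_1\lambda_k)V_k-2C_1\lambda_k\sqrt{V_kD_k}+c_1v_k/n.\tag{17}
$$

*Step 1: recent noise survives.* Let $j<m$ and $\Sigma=\sum_{k=j}^{m-1}v_k$. We claim that, for a small constant $c'\le1$,

$$
\sum_{j<k<m}\lambda_k\le\frac{c'}n\quad\Longrightarrow\quad V_m\ge\frac{c_1\Sigma}{4n}.\tag{18}
$$

Condition on the history before round $j$, and let $U_k$ be the trace of the conditional covariance of $y_k$. The map $y_k\mapsto\mathbb E_ky_{k+1}$ is $(1+C_1n\lambda_k)$-Lipschitz. Therefore

$$
U_j=0,\qquad U_{k+1}\le(1+C_1n\lambda_k)^2U_k+C_1nv_k,
$$

and $U_k\le Cn\Sigma$ for $j\le k\le m$. Now write

$$
\bar y_m=\bar y_j-\sum_{k=j}^{m-1}(\bar u_k-\mathbb E_k\bar u_k)-\sum_{k=j}^{m-1}\mathbb E_k\bar u_k.
$$

The first sum has conditional standard deviation at least $\sqrt{c_1\Sigma/n}$. That of the second is at most $\sum_kC_1\lambda_k\sqrt{U_k}\le Cc'\sqrt{\Sigma/n}$. The triangle inequality proves (18).

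*Step 2: disagreement is controlled by the average.* Given $m\ge1$, take the smallest $j\ge0$ satisfying the premise of (18). By (16), $D_m\le\rho^{m-j}D_j+C_*\Sigma$. If $j=0$, then $D_j=0$. Otherwise $\sum_{k=j}^{m-1}\lambda_k>c'/n$, so

$$
\Sigma\ge\frac{(c'/n)^2}{m-j}\ge(c'/n)^2(1-\rho)\rho^{m-j}.
$$

In both cases $D_m\le C_*\Sigma$, and (18) gives $D_m\le C_*V_m$.

*Step 3: a bound on every terminal interval.* By Step 2, (17) gives $V_{k+1}\ge(1-C_*\lambda_k)V_k+c_1v_k/n$. This implies

$$
V_k+c_1v_k/n\le e^{C_*'\lambda_k}V_{k+1}
$$

when $C_*\lambda_k\le1/2$. When $C_*\lambda_k>1/2$, the same inequality holds with a larger $C_*'$, because its left side is bounded and $V_{k+1}\ge c_1\lambda_k^2/n$. Iterating up to $V_T\le\varepsilon^2$ gives

$$
V_j+\frac{c_1}n\sum_{k\ge j}v_k\le e^{C_*'\Lambda_j}\varepsilon^2\qquad\text{for every }j.\tag{19}
$$

*Step 4: removing the network constant.* Set $c_0=1/(16C_1)$, and let $j<T$ satisfy $\Lambda_{j+1}<c_0$. Then $\Lambda_j\le1$. By (19), (16), and Step 2,

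$$
\max_{k\ge j}V_k+\sum_{k\ge j}v_k+\sum_{k\ge j}D_k\le C_*\varepsilon^2.
$$

In particular, $\lambda_j\le\sqrt{v_j}\le c_0$ for small $\varepsilon$, so $\Lambda_j\le2c_0$. Cauchy–Schwarz gives $\sum_{k\ge j}\lambda_k\sqrt{V_kD_k}\le C_*\varepsilon^3$.

Unroll (17), using $\prod_{k\ge j}(1-2C_1\lambda_k)\ge3/4$. For $\varepsilon\le\varepsilon_*$, this yields

$$
V_j+\frac{c_1}n\sum_{k\ge j}v_k\le\frac43(\varepsilon^2+C_*\varepsilon^3)\le2\varepsilon^2.
$$

Since $V_0=4\varepsilon^2$, the index $j=0$ cannot satisfy $\Lambda_{j+1}<c_0$. Thus $j(s)$ exists. Taking $j=j(s)$ proves (8) with $C_0=2/c_1$. ∎

## Appendix C: Proof of Lemma 2

The decoy pushes the iterate to the left. The main task is to show that earlier rounds cannot offset this push by leaving the iterate to the right of the optimum.

Let $j=j(s)$. Let $j_0\le j$ be the largest index with $\Lambda_{j_0}\ge1+6/t$, or $0$ if there is none. Then $\Lambda_{j_0}\le2+6/t$. In this appendix, $\mathcal O(\cdot)$ may depend on $t,W,\theta,\kappa_c$. Accuracy on $\mathcal I_0$ and (19) give

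$$
\sum_{k\ge j_0}v_k=\mathcal O(\varepsilon^2).\tag{20}
$$

This is a property of the gains alone, so it remains available on $\mathcal I_t$. We now consider that run.

*Step 1: reduction to one path.* Lemma 3 gives

$$
\bar y_{k+1}=\bar y_k-b_k(\bar y_k)-d_k(\bar y_k)+r_k+e_k,\qquad |r_k|\le C_1t\lambda_k.
$$

Here $e_k$ is a martingale difference of variance $\mathcal O(v_k)$, plus a term of magnitude $\mathcal O(\lambda_k\|\Pi y_k\|)$. The first inequality in (16), Lemma 3(d), and (20) give $\sum_{k\ge j_0}\mathbb E\|\Pi y_k\|^2=\mathcal O(1)$. By Doob's inequality and Cauchy–Schwarz,

$$
\mathbb E\max_m\Big|\sum_{k=j_0}^{m-1}e_k\Big|=\mathcal O(\varepsilon).
$$

Also $\mathbb P(|\bar y_T|>2\varepsilon)\le1/4$. By Markov's inequality, there is a path on which the maximum is $\mathcal O(\varepsilon)$ and $|\bar y_T|\le2\varepsilon$. Fix this path. By (20), all its increments from round $j_0$ onward are $\mathcal O(\varepsilon)$. For $j_0\le l\le m\le T$,

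$$
\bar y_m\le\bar y_l-\sum_{k=l}^{m-1}\big[b_k(\bar y_k)+d_k(\bar y_k)-C_1t\lambda_k\big]+\mathcal O(\varepsilon).\tag{21}
$$

*Step 2: the window cannot start far to the right.* Put $r=2C_1t/c_1$. Whenever $\bar y_k>r$, the bracket in (21) is at least $C_1t\lambda_k$. We claim that

$$
\bar y_j\le r+\mathcal O(\varepsilon).\tag{22}
$$

If $\bar y_k\le r$ for some $k\in[j_0,j]$, take the last such $k$. Either $k=j$, or (21) on $[k+1,j]$ proves (22). If there is no such $k$, then

$$
\bar y_j\le\bar y_{j_0}-C_1t(\Lambda_{j_0}-\Lambda_j)+\mathcal O(\varepsilon).
$$

For $j_0=0$, we have $\bar y_{j_0}=2\varepsilon$. For $j_0>0$, the subtracted term is at least $6\ge\bar y_{j_0}$. In both cases (22) holds.

*Step 3: the path stays near zero on the left.* Let

$$
w=\min\Big\{\tfrac12,\ \max_{j\le k\le T}(-\bar y_k)_+\Big\}.
$$

If $w>0$, take the last index in $[j,T]$ at which $\bar y_k\le-w$. At all later indices, $d_k(\bar y_k)\ge0$ and $b_k(\bar y_k)\ge-C_1\lambda_kw$. Since $C_1\Lambda_j\le1/8$, (21) gives

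$$
-2\varepsilon\le\bar y_T\le-w+(w+t)/8+\mathcal O(\varepsilon).
$$

Thus $w\le t/7+\mathcal O(\varepsilon)\le t/4$ for small $\varepsilon$. In particular $w<1/2$, so $\bar y_k\ge-t/4$ throughout $[j,T]$.

*Step 4: the decoy response is small.* By Step 3, $d_k(\bar y_k)\ge c_1\mu_k$ throughout the window. Apply (21) on $[j,T]$ and use (22):

$$
c_1\sum_{k\ge j}\mu_k\le r+\frac t4+\mathcal O(\varepsilon)\le\frac{3C_1t}{c_1}
$$

for $\varepsilon\le\varepsilon_*(t)$. This proves (9) with $C_2=3C_1/c_1^2$. ∎

## Appendix D: Stability and Descent for Gain (3)

We return to the original units. Constants $c,C$ have the dependence stated for $C$ in Theorem 2, and constants $K$ have the dependence stated there for $K$. Write

$$
G=\nabla f(\bar x_k),\qquad Y_k=\sqrt{1+f(\bar x_k)-f^*},\qquad \chi_k=\frac1n\sum_i\|x_{i,k}-\bar x_k\|^2.
$$

Smoothness and the PL inequality give $2\nu(Y_k^2-1)\le\|G\|^2\le2L_fY_k^2$. Saturation gives $\chi_k\le pB^2/(1-\rho)^2$.

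Let $z_{i,k}$ collect all $p$ central differences in (4). Each is within $L_f/(2T)$ of the corresponding sample derivative. Hence

$$
\frac1n\sum_i\mathbb E_k\|z_{i,k}-G\|^2\le C(\chi_k+p),\qquad
\|\mathbb E_k\bar z_k-G\|^2\le C\Big(\chi_k+\frac p{T^2}\Big).\tag{23}
$$

*Stability for arbitrary stepsizes.* Put $Q(r)=\operatorname{clip}_B(a_kr/q)$. A selected coordinate of $u_{i,k}$ equals $Q(z_{i,k,\ell})$. For real $g,w$,

$$
gQ(g+w)\ge\tfrac12|g|Q(|g|)-4|w|Q(|w|).
$$

For $|w|\le|g|/2$, this follows from concavity of $Q$ on $[0,\infty)$. Otherwise the left side is at least $-2|w|Q(|w|)$, and $\frac12|g|Q(|g|)\le2|w|Q(|w|)$.

Concavity also gives $\sum_\ell|G_\ell|Q(|G_\ell|)\ge\|G\|Q(\|G\|)$ and $|w|Q(|w|)\le Q(1)(1+w^2)$. Together with (23), these yield

$$
\langle G,\mathbb E_k\bar u_k\rangle\ge Q(Y_k)(cY_k-K),\qquad
\mathbb E_k\|\bar u_k\|^2\le\min\{pB^2,Ka_k^2Y_k^2\}\le KQ(Y_k).
$$

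Let $X=Y_{k+1}-Y_k$. The function $\sqrt{1+f-f^*}$ is $\sqrt{L_f/2}$-Lipschitz, and $X\le[f(\bar x_{k+1})-f(\bar x_k)]/(2Y_k)$. Smoothness therefore gives

$$
|X|\le K,\qquad \mathbb E_kX^2\le KQ(Y_k),\qquad \mathbb E_kX\le Q(Y_k)(-c+K/Y_k).
$$

For a small $\vartheta>0$ that does not depend on $a_k$, it follows that

$$
\mathbb E_ke^{\vartheta X}\le1+\vartheta Q(Y_k)(-c/2+K/Y_k).
$$

Treat $Y_k\ge4K/c$ and $Y_k<4K/c$ separately, using $Q(1)\le Q(Y_k)\le Y_kQ(1)$. This gives

$$
\mathbb E_ke^{\vartheta Y_{k+1}}\le\big(1-c\vartheta Q(1)/4\big)e^{\vartheta Y_k}+K'Q(1).
$$

By induction, $\mathbb Ee^{\vartheta Y_k}\le\max\{e^{\vartheta\sqrt{1+\Delta}},4K'/(c\vartheta)\}$. In particular,

$$
\sup_k\mathbb EY_k^4\le K,\qquad \sup_k\Delta_k\le K.\tag{24}
$$

*Disagreement.* Equations (23) and (24) give $\frac1n\sum_i\mathbb E\|u_{i,l}\|^2\le Ka_l^2$. Minkowski's inequality then gives

$$
\sqrt{\mathbb E\chi_k}\le K\sum_{l<k}\rho^{k-1-l}a_l.
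$$

By Proposition 1, $a_l/a_k\le(1+1/N)^{k-l}(k-l+1)$. If $N\ge2/(1-\rho)$, then $\rho(1+1/N)\le(1+\rho)/2$. Consequently $\mathbb E\chi_k\le Ka_k^2$.

*Descent.* Since $|\operatorname{clip}_B(r)-r|\le r^2/B$, (23) gives

$$
\mathbb E_k\bar u_k=a_k(G+e),\qquad \|e\|^2\le K(\chi_k+T^{-2}+a_k^2Y_k^4).
$$

Independence across agents gives

$$
\mathbb E_k\|\bar u_k-\mathbb E_k\bar u_k\|^2\le\frac{Ca_k^2}{n}(\|G\|^2+\chi_k+p).
$$

Choose $\bar a\le\min\{A,1/L_f\}$ sufficiently small. For $a_k\le\bar a$, smoothness yields

$$
\mathbb E_kf(\bar x_{k+1})\le f(\bar x_k)-\frac{a_k}4\|G\|^2+\frac{a_k}2\|e\|^2+\frac{Ca_k^2}{n}(\chi_k+p).
$$

Take expectations and use the PL inequality, (24), $\mathbb E\chi_k\le Ka_k^2$, and $1/T\le\hat a_k/A$. This proves (12).

## References

[1] S. Zhang, T. Liu, H. Zhang, and D. Xie, "Nonlinear-gain distributed zeroth-order optimization for networked black-box control," arXiv:2605.25306, 2026.

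[2] Y. Yuan, M. Li, J. Liu, and C. Tomlin, "On the powerball method: Variants of descent methods for accelerated optimization," *IEEE Control Systems Letters*, vol. 3, 2019.

[3] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, vol. 142, 2022.

[4] J. Yang, X. Li, I. Fatkhullin, and N. He, "Two sides of one coin: The limits of untuned SGD and the power of adaptive methods," arXiv:2305.12475, 2023.

[5] S. Vaswani, B. Dubois-Taine, and R. Babanezhad, "Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent," arXiv:2110.11442, 2021.

[6] A. Attia and T. Koren, "Learning rate annealing improves tuning robustness in stochastic optimization," arXiv:2503.09411, 2025.

[7] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," in *NeurIPS*, 2019.

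[8] X. Li, Z. Zhuang, and F. Orabona, "A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance," arXiv:2002.05273, 2020.

[9] V. V. Mai and M. Johansson, "Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness," arXiv:2102.06489, 2021.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, 1982.

[11] A. Armacki, H. Cai, and A. H. Sayed, "Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping," arXiv:2610.10527, 2026.

[12] A. Koloskova, H. Hendrikx, and S. U. Stich, "Revisiting gradient clipping: Stochastic bias and tight convergence guarantees," in *ICML*, 2023.

[13] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Dangerous liaisons of convex learning and non-affine aggregation," arXiv:2606.28123, 2026.

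[14] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," arXiv:2402.10898, 2024.

[15] F. Hübler, J. Yang, X. Li, and N. He, "Parameter-agnostic optimization under relaxed smoothness," arXiv:2311.03252, 2023.
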